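# THE WORST-CASE RATE OF THE PARTITIONED $\epsilon$–RELAXATION ALGORITHM ON LINEAR-QUADRATIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-relaxation algorithm of De Leone, Meyer and Zakarian maintains complementary slackness on one set of arcs and $\epsilon$-complementary slackness on the others. Its worst-case rate on linear-quadratic networks is determined, for fixed $\epsilon$ and exact arithmetic. With cyclic or queue selection of nodes, the total surplus after $k$ iterations is $o(1/k)$. A six-node network with one real cost parameter shows that no selection rule improves this estimate, and that the flows can approach their limit arbitrarily slowly. Slow convergence also occurs on a path of seven arcs, each with cost $x^2/2$. There, for a suitable partition, every $\epsilon>0$ and every cyclic order, the flow error from the zero starting point is infinitely often as large as $1/(k\log k\,(\log\log k)^2)$. On the same path the two trivial partitions give finite termination and linear convergence. Finally, adding hysteresis to the test for pushing flow restores R-linear convergence on every feasible capacitated linear-quadratic network, under cyclic or queue selection.

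**1. Introduction.** Let $\mathcal G(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes. We study the linear-quadratic flow problem

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{(i,j)\in\mathcal A}\left(\tfrac12 d_{ij}x_{ij}^2+c_{ij}x_{ij}\right)\\[3mm]
\text{subject to} & \displaystyle s_i:=b_i-\sum_{j:(i,j)\in\mathcal A}x_{ij}+\sum_{j:(j,i)\in\mathcal A}x_{ji}=0,\quad i\in\mathcal N,\\[3mm]
& l_{ij}\le x_{ij}\le u_{ij},\quad (i,j)\in\mathcal A .
\end{array}\tag{1}
$$

ASSUMPTION 1.1. *Problem (1) is feasible, its bounds are finite, and all $d_{ij}\ge0$.*

The number $s_i$ is the *surplus* of node $i$. Given node prices $\pi$, the reduced cost of an arc is

$$r_{ij}:=d_{ij}x_{ij}+c_{ij}-(\pi_i-\pi_j).$$

An arc satisfies $\epsilon$-complementary slackness ($\epsilon$-CS) if $r_{ij}\ge-\epsilon$ whenever $x_{ij}<u_{ij}$, and $r_{ij}\le\epsilon$ whenever $x_{ij}>l_{ij}$. The case $\epsilon=0$ is called CS.

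The algorithm of (De Leone, Meyer & Zakarian 1999) splits $\mathcal A$ into sets $\mathcal A_0$ and $\mathcal A_1$, with $d_{ij}>0$ on $\mathcal A_1$. It keeps $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$. Their Theorem 3.4 proves that the iterates converge to a feasible pair satisfying $\epsilon$-CS, but gives no rate.

The two trivial partitions are well understood. If $\mathcal A_1=\emptyset$ and the starting pair satisfies CS, the same theorem gives finite termination; complexity bounds for this kind of method appear in (Bertsekas, Polymenakos & Tseng 1997). If $\mathcal A_0=\emptyset$, the algorithm is a dual coordinate ascent method. Linear convergence of such methods on strictly convex quadratic problems is classical (Luo & Tseng 1993), and for the present version it is also a special case of Theorem 6.1 below. It is natural to expect a linear rate for the intermediate partitions as well. We know of no earlier rate estimate for them.

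We show that this expectation is false, and that for fixed $\epsilon$ the exact worst-case rate of the surplus is $o(1/k)$. Our examples use long sequences of small price rises. These "price wars" are familiar from linear problems (Bertsekas & Eckstein 1988), where they delay termination by a finite amount. In the partitioned algorithm each price war can set up an exponentially longer one, and this can go on forever on a fixed network. Arbitrarily slow convergence is known for projection and splitting methods in infinite dimensions (Bauschke, Deutsch & Hundal 2009, Davis & Yin 2016). Here it occurs on six nodes.

Section 2 recalls the algorithm, and Section 3 proves the upper bound. Section 4 analyzes the path. Section 5 gives the lower bound for arbitrary selection rules, and Section 6 describes the modification that restores a linear rate.

**2. The algorithm.** We state Algorithm 1 of (De Leone et al. 1999) for problem (1). As in their quadratic specialization, their auxiliary parameter $\epsilon'$ is zero. A quotient with denominator $d_{ij}=0$ is read as $+\infty$.

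### Algorithm 1

**Step 0** [Start] Take $x$ within its bounds and prices $\pi$ such that $\epsilon$-CS holds on $\mathcal A_0$ and CS holds on $\mathcal A_1$.

**Step 1** [Select] Select a node $i$ with $s_i>0$. Stop if there is none.

**Step 2** [Push forward] While $s_i>0$ and some $(i,j)\in\mathcal A_0$ has $x_{ij}<u_{ij}$ and $r_{ij}\le-\epsilon/2$, increase $x_{ij}$ by $\min\{s_i,\ u_{ij}-x_{ij},\ |r_{ij}|/d_{ij}\}$.

**Step 3** [Push backward] While $s_i>0$ and some $(j,i)\in\mathcal A_0$ has $x_{ji}>l_{ji}$ and $r_{ji}\ge\epsilon/2$, decrease $x_{ji}$ by $\min\{s_i,\ x_{ji}-l_{ji},\ |r_{ji}|/d_{ji}\}$.

**Step 4** [Price rise] If $s_i>0$, increase $\pi_i$, adjusting the flows on $\mathcal A_1$ to preserve CS. Stop increasing it as soon as $s_i=0$ or a further increase would violate $\epsilon$-CS on $\mathcal A_0$. Go to Step 2 if $s_i>0$, and to Step 1 otherwise.

An *operation* is one push or one price rise. An *iteration* is the work done for one selected node. We write $(x^k,\pi^k)$ for the pair at the start of iteration $k=0,1,\dots$, and $\sigma_k$ for the surplus of the node then selected. The total surplus is

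$$S^k:=\sum_{i\in\mathcal N}\max\{s_i^k,0\}.$$

An operation transfers positive surplus from the selected node to its neighbors. Hence a nonnegative surplus stays nonnegative, and $S^k$ is nonincreasing. A price rise that leaves $s_i>0$ exceeds $\epsilon/2$, because no arc was eligible for a push when it began.

We always assume that a node with positive surplus is eventually selected. Upper bounds require a quantitative form of this condition.

ASSUMPTION 2.1. *There is an integer $B$ such that a node with $s_i^k>0$ is selected in one of the iterations $k,\dots,k+B-1$.*

Both rules proposed in (De Leone et al. 1999) satisfy this with $B=n$. A *cyclic rule* offers the nodes turns in a fixed order, and a node without positive surplus passes. The *queue rule* keeps the nodes with positive surplus in a first-in, first-out queue.

**3. An upper bound.** The convergence assertion of the next lemma is due to (De Leone et al. 1999). We give a proof that also applies to the variant in Section 6: it uses only that a push moves $r_{ij}$ toward zero and requires $|r_{ij}|\ge\epsilon/4$.

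LEMMA 3.1. *In an infinite run of **Algorithm 1**, $(x^k,\pi^k)$ converges to a pair $(x^*,\pi^*)$ with $x^*$ feasible, and $\sum_k\sigma_k<\infty$. From some iteration on, the flow on each arc of $\mathcal A_0$ is monotone, and each iteration consists of one operation, which removes the entire surplus of the selected node.*

*Proof.* Let $C$ bound $|d_{ij}x_{ij}+c_{ij}|$ on all arcs. Suppose $s_i>0$, possibly in the course of a price rise. Decomposing the difference between a feasible flow and $x$ gives a path from $i$ to a node with negative surplus along which more flow can be sent. The last node has never been selected. Summing $\epsilon$-CS along the path gives
$$\pi_i\le\max_j\pi_j^0+(n-1)(C+\epsilon).$$
Thus the nondecreasing prices converge.

After a forward push on $(i,j)$ we have $r_{ij}\le0$. If the next push on this arc is backward, $\pi_j$ must have risen by at least $\epsilon/4$ in between. This happens only finitely often, so each flow on $\mathcal A_0$ is eventually monotone. On $\mathcal A_1$, the flow $x_{ij}$ is a $1/d_{ij}$-Lipschitz function of $\pi_i-\pi_j$. Every arc flow therefore has finite total variation, and
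$$\sum_k\sigma_k\le\sum_k\|x^{k+1}-x^k\|_1<\infty .$$
In particular $x^k$ converges. A node with positive limiting surplus would be selected infinitely often, contradicting $\sigma_k\to0$. Since the surpluses sum to zero, $x^*$ is feasible.

Finally, an operation that leaves $s_i>0$ is a push that reaches a bound, a push of size at least $\epsilon/(4d_{ij})$, or a price rise exceeding $\epsilon/2$. By monotonicity and boundedness, each kind occurs finitely often. ∎

THEOREM 3.2. *Under Assumption 2.1, **Algorithm 1** either terminates or satisfies $\sum_kS^k<\infty$ and $S^k=o(1/k)$.*

*Proof.* The surplus of a node does not decrease while it waits. Hence $S^k\le\sigma_k+\dots+\sigma_{k+B-1}$, and Lemma 3.1 gives summability. By monotonicity, $kS^k\le2\sum_{j\ge k/2}S^j\to0$. ∎

The last step is a standard property of monotone summable sequences; see, for example, (Davis & Yin 2016).

**4. A path with eight nodes.** Consider the path

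$$1\Longrightarrow2\Longrightarrow3\longrightarrow4\longrightarrow5\Longrightarrow6\longrightarrow7\Longrightarrow8,$$

where double arrows belong to $\mathcal A_1$ and single arrows to $\mathcal A_0$. Arc $(i,i+1)$ is called arc $i$, and its flow and data carry the subscript $i$. Let $b_1=1$, $b_8=-1$, and $b_i=0$ otherwise. The only feasible flow is $x^*=(1,\dots,1)$.

ASSUMPTION 4.1. *The bounds satisfy $l_i\le0$ and $u_i>1$, and*
$$\lambda:=\frac{d_2}{d_1+d_2}\le\frac12,\qquad d_3\le2\lambda d_2,\qquad \rho:=\frac{d_6+d_7}{d_5}\ge2. \tag{2}$$
*The algorithm starts from $x^0=0$, with prices satisfying CS on every arc, and uses a cyclic rule or the queue rule.*

There is no restriction on $\epsilon>0$ or on the $c_i$. The simplest example has cost $x^2/2$ on all seven arcs and $\pi^0=0$. Another has linear costs on $\mathcal A_0$, with $d_1=d_2=d_5=1$ and $d_7=2$. The coefficient vectors satisfying (2) form a set with nonempty interior.

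We need only the following property of the selection rule.

**(P)** The run divides into *sweeps*. Each node has one turn in each sweep, and two adjacent nodes take their turns in the same order in all sweeps.

This is clear for a cyclic rule. Under the queue rule, let node 1 be the first generation, and let the nodes appended while one generation is processed form the next. The generations consist alternately of odd and even nodes. Two successive generations, with passes for the absent nodes, form a sweep.

The idea of the example is as follows. Nodes 1–3 release a geometrically decreasing stream of flow. It collects at nodes 5 and 6, where it moves back and forth and raises their prices until arc 6 becomes eligible. The collected flow then crosses arc 6 all at once, leaving that arc ineligible by a margin proportional to the amount that crossed. The much smaller remainder of the stream has to make up this margin.

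For $i=3,6$ put
$$y_i:=\pi_i-\pi_{i+1}-d_ix_i-c_i-\epsilon/2.$$
Below its upper bound, arc $i$ is eligible for a forward push exactly when $y_i\ge0$.

LEMMA 4.1. *Under Assumption 4.1, the run is infinite and $S^k=1-x_7^k=\|x^k-x^*\|_\infty$. Each arc of $\mathcal A_0$ has infinitely many forward pushes and finitely many backward pushes. Node 6 has infinitely many price rises.*

*Proof.* The surpluses of nodes 1–7 stay nonnegative. Thus node 8 is never selected, $x_7$ is nondecreasing, and
$$1\ge x_1\ge x_2\ge\dots\ge x_7\ge0 .$$
This gives the formula for $S^k$.

The flow $x_2$ can increase only in an iteration at node 2. Such an iteration starts with $1\ge x_1>x_2\ge0$, so $x_1$ is strictly between its bounds. The price rise strictly decreases $x_1$ and ends with $x_2=x_1$. Hence $x_2<1$ at all times, and the run is infinite. By Lemma 3.1 the flows $x_3,x_4,x_6$ are eventually monotone and tend to 1. They stay below 1, which proves the assertion about pushes. In particular, $\lim y_6\ge0$.

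If $\pi_6$ never rose, we would have $y_6\le-\epsilon/2$ throughout, which is impossible. Suppose it has a last rise, and let $\xi<1$ be the value of $x_6$ at that time. Before the rise, $y_6<0$ and $x_5>\xi$. The rise decreases $x_5$ at rate $1/d_5$ and stops no later than when $x_5=\xi$. So afterwards $y_6<d_5(1-\xi)$.

From then on $\pi_6$ is constant, $x_6$ goes from $\xi$ to 1, and $x_7$ goes from at most $\xi$ to 1. The last change requires $\pi_7$ to rise by at least $d_7(1-\xi)$. Therefore
$$\lim y_6\le(d_5-d_6-d_7)(1-\xi)<0,$$
a contradiction. ∎

We now disregard finitely many sweeps. In the remaining ones all flows lie in $(1/2,1]$, there are no backward pushes, and every iteration is a single operation. At node 4 this operation must be a push, since no arc of $\mathcal A_1$ meets that node. An iteration at a node with surplus $s$ therefore acts as in Table 1.

TABLE 1. *Late iterations on the path.*

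| Node | Condition | Destination of the surplus $s$ | Change in $y_3$ or $y_6$ |
|---|---|---|---|
| 1 | | node 2 | none |
| 2 | | $\lambda s$ to node 1, $(1-\lambda)s$ to node 3 | none |
| 3 | $y_3\ge0$ | node 4 (push) | $y_3$ decreases by $d_3s$ |
| 3 | $y_3<0$ | node 2 (rise) | $y_3$ increases by $d_2s$ |
| 4 | | node 5 | none |
| 5 | | node 6 | none |
| 6 | $y_6\ge0$ | node 7 (push) | $y_6$ decreases by $d_6s$ |
| 6 | $y_6<0$ | node 5 (rise) | $y_6$ increases by $d_5s$ |
| 7 | | node 8 | $y_6$ decreases by $d_7s$ |

Call the amount moved by one push on arc 3 a *packet*. A packet *arrives* at the first turn of node 6 at which it is part of that node's surplus.

LEMMA 4.2. *After finitely many sweeps, each packet is $\lambda$ times the preceding one, and successive packets arrive one, two or three turns of node 6 apart. At each turn, the surplus of node 6 is the sum of the packets that have arrived since its last push.*

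*Proof.* Nodes 1 and 3 receive surplus only from node 2. By (P), each has one turn between successive turns of node 2. So at a turn of node 2 we have $s_1=s_3=0$ and $s_2=1-x_3>0$. At its next turn node 3 has surplus $(1-\lambda)(1-x_3)$. A push on arc 3 therefore multiplies $1-x_3$ by $\lambda$, which gives the packet sizes.

After a push of size $w$ we have $y_3\ge-d_3w\ge-2\lambda d_2w$. Until the next push, each turn of node 3 adds $\lambda d_2w$ to $y_3$. Thus at most two rises separate successive pushes.

Nodes 4 and 5 pass on all their surplus at each turn. By (P), the number of sweeps between the creation of a packet and its arrival is constant. Any surplus that node 6 sends to node 5 is returned before the next turn of node 6. The remaining assertions follow. ∎

By Lemma 4.1, there are arbitrarily late pushes at node 6 whose preceding operation at that node was a rise. Choose one after Lemma 4.2 takes effect and call it push 0. Number the later pushes at node 6 by $t=1,2,\dots$. Let $Q_t$ be the size of push $t$, let $a_t$ be the number of packets in it, and let $R_t$ be the value of $1-x_6$ just after it.

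The packets arriving after push $t$ form a geometric sequence with sum $R_t$. The first $i$ of them sum to $(1-\lambda^i)R_t$. Hence, for $t\ge1$,
$$R_t=\lambda^{a_t}R_{t-1},\qquad Q_t=(\lambda^{-a_t}-1)R_t. \tag{3}$$

LEMMA 4.3. *For every $t\ge1$,*
$$a_{t+1}>a_t\qquad\text{and}\qquad \tfrac13\lambda^{-a_t}<a_{t+1}<2\rho\,\lambda^{-a_t}. \tag{4}$$

*Proof.* Let $G_t$ be the value of $-y_6$ at the first turn of node 6 after push $t$. Suppose the operation at node 6 preceding push $t$ was a rise, as it is for $t=0$. That rise started with $y_6<0$ and had size at most $d_5Q_t$. So the push starts with $0\le y_6<d_5Q_t$. The push and the following turn of node 7 together decrease $y_6$ by $\rho d_5Q_t$. Since $\rho\ge2$,
$$d_5Q_t<G_t\le\rho d_5Q_t. \tag{5}$$
In particular $G_t>0$, so push $t+1$ is also preceded by a rise. By induction, (5) holds for all $t\ge0$.

Let $U_t$ be the total rise of $\pi_6$ between pushes $t$ and $t+1$. Each rise in this interval is smaller than $d_5R_t$, so
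$$G_t\le U_t<G_t+d_5R_t. \tag{6}$$
Put $j=a_{t+1}$. For $i=1,\dots,j$, Lemma 4.2 shows that node 6 holds exactly $i$ packets on at least one and at most three turns. All these turns are rises except the very last, which is push $t+1$. Consequently
$$\frac{j-1}{2}\le\frac{U_t}{d_5R_t}\le F(j):=3\sum_{i=1}^{j}(1-\lambda^i)-(1-\lambda^j). \tag{7}$$
Combining (3) and (5)–(7) gives, for $t\ge1$,
$$F(a_{t+1})>\lambda^{-a_t}-1,\qquad \frac{a_{t+1}-1}{2}<\rho(\lambda^{-a_t}-1)+1. \tag{8}$$
The second inequality implies the upper bound in (4).

We have $F(0)=0$ and $F(j)-F(j-1)=3-2\lambda^j-\lambda^{j-1}>0$. This increment is $2(1-\lambda)$ for $j=1$, is $(3+2\lambda)(1-\lambda)$ for $j=2$, and is always less than 3. Thus $F(j)<3j-1$ for $j\ge1$, and (8) gives the lower bound in (4).

Since $\lambda\le1/2$, each increment is also at most $(1-\lambda)\lambda^{-j}$. For $j=1,2$ this follows from $2\le\lambda^{-1}$ and $3+2\lambda\le4\le\lambda^{-2}$, and for $j\ge3$ the bound is at least 4. Summing gives $F(j)\le\lambda^{-j}-1$. Hence $F(a_{t+1})>F(a_t)$ by (8), and $a_{t+1}>a_t$. ∎

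Thus the $a_t$ grow like a tower of exponentials. For seven identical arcs, $F(j)=3j-4+2^{2-j}$, and (8) shows that $a_1,\dots,a_7$ are at least $1,\ 2,\ 3,\ 4,\ 7,\ 44$ and $5\cdot10^{12}$.

We now convert this growth into a rate. Let $\log^{(p)}$ denote the $p$-fold iterated logarithm, with $\log^{(0)}k=k$, and for large $k$ put
$$L_p(k):=k\,\log k\,\log^{(2)}k\cdots\log^{(p)}k .$$

THEOREM 4.4. *Under Assumption 4.1, for every $\epsilon>0$, every integer $p\ge1$ and every $\eta>0$,*
$$\lim_{k\to\infty}L_p(k)\,S^k=0,\qquad \limsup_{k\to\infty}\,(\log^{(p)}k)^{\eta}L_p(k)\,S^k=\infty, \tag{9}$$
*and*
$$\limsup_{k\to\infty}\,(\log^{(p)}k)^{\eta}\,\frac{L_p(k)}{k}\,(\pi_6^*-\pi_6^k)=\infty. \tag{10}$$

*Proof.* We write $\asymp$ when a ratio stays between positive constants as $t\to\infty$. Put $N_t=a_1+\dots+a_t$, so that $R_t=R_0\lambda^{N_t}$. By (4), $a_t\to\infty$ and $a_{t+1}/a_t\to\infty$. Hence $N_t\asymp a_t$ and $N_t=o(a_{t+1})$.

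Let $k_t$ be the iteration that performs push $t+1$. A sweep contains between one and seven iterations, so Lemmas 4.2 and 4.3 give
$$k_t\asymp N_{t+1}\asymp\lambda^{-a_t}.$$
Taking logarithms repeatedly and using (4), we obtain $\log^{(j)}k_t\asymp\lambda^{-a_{t-j}}$ for each fixed $j$. Therefore
$$L_p(k_t)R_t\asymp\lambda^{N_{t-p-1}}\to0,\qquad (\log^{(p)}k_t)^\eta L_p(k_t)R_t\asymp\lambda^{N_{t-p-1}-\eta a_{t-p}}\to\infty. \tag{11}$$

Since $S^{k_t}\ge R_t$, the second assertion of (9) follows. Node 7 passes on push $t$ in the same sweep or the next. So for $k_{t-1}+14\le k<k_t+14$ we have $L_p(k)S^k\le L_p(k_t+14)R_t$. This tends to zero, which proves the first assertion.

For (10), let $k_t'$ be the first iteration at whose start $\pi_6$ has risen by at least $G_t/3$ since push $t$. Each rise is smaller than $d_5R_t$, while $G_t\asymp k_tR_t$ by (3) and (5). Thus $k_t'\asymp k_t$ and, by (6),
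$$\pi_6^*-\pi_6^{k_t'}\ge\tfrac23G_t-d_5R_t\asymp k_tR_t .$$
Now apply (11). ∎

In particular, the price error exceeds $1/\log^2k$ infinitely often.

The implementation in (De Leone et al. 1999) also performs "down" iterations at nodes with negative surplus. A down iteration is an ordinary ("up") iteration applied after reversing all arcs and negating all supplies and prices. Allowing both kinds does not guarantee a linear rate.

COROLLARY 4.5. *There are a path of fourteen arcs with costs $x^2/2$, a partition and a cyclic order with the following property. Start from $x=0$, $\pi=0$, and let each node perform an up or down iteration at its turn according to the sign of its surplus. Then the lower bounds in (9) and (10) hold for every $\epsilon>0$.*

*Proof.* Extend the path with identical arcs to $1,\dots,7,8,7',\dots,1'$, and write $8'=8$. Give the arc $i'=((i+1)',i')$ the data and class of arc $i$. Move the demand from node 8 to node $1'$, and use the order $1,1',2,2',\dots,7,7',8$.

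The down iteration at $i'$ mirrors the up iteration at $i$, and neither changes a quantity used by the other. By induction, $x_{i'}=x_i$ and $\pi_{i'}=-\pi_i$ for all $i$ after each pair of turns. So node 8 has zero surplus at its turn and is never selected. The first half of the path then runs as in Theorem 4.4, with the iteration count doubled. ∎

**5. Arbitrary selection rules.** We next give a network on which the algorithm never has a choice. Take $\epsilon=2$; other values are obtained by multiplying the supplies, bounds and linear coefficients by $\epsilon/2$. The nodes are $1,\dots,6$, with $b_1=1$, $b_6=-1$ and all other supplies zero. Every arc has bounds $[0,3]$. The costs are given in Table 2, where $\theta\in(0,1)$ is not a dyadic rational.

TABLE 2. *The six-node network.*

| Arcs | Class | Cost |
|---|---|---|
| $(1,2),\ (1,6),\ (3,2),\ (4,5)$ | $\mathcal A_1$ | $x^2/2$ |
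| $(2,1),\ (5,3)$ | $\mathcal A_0$ | $-2x$ |
| $(1,3)$ | $\mathcal A_0$ | $-\theta x$ |
| $(3,4)$ | $\mathcal A_0$ | $-4x/3$ |

This is the partition into quadratic and linear arcs used in the experiments of (De Leone et al. 1999). We start from $x=0$, $\pi=0$, which satisfies Step 0. Their acyclicity condition on the eligible arcs (their Assumption 3.2) also holds, since $\mathcal A_0$ forms a tree.

Write the binary expansion of $\theta$ as $\sum_{t\ge1}2^{-\nu_t}$, where $0=\nu_0<\nu_1<\nu_2<\cdots$, and put $m_t=\nu_t-\nu_{t-1}$.

LEMMA 5.1. *The run is infinite and does not depend on the rules for selecting nodes and arcs. At each iteration exactly one node has positive surplus, and this surplus takes the successive values $1,\frac12,\frac14,\dots$. For $t\ge1$, while its value is $2^{-\nu_t}$, it makes $K_t>2^{m_t}/3$ consecutive circuits of $3\to4\to5\to3$. Each circuit takes three iterations and increases $x_{45}$ by $2^{-\nu_t}$.*

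*Proof.* We describe the run and check along it that
$$\pi_2=\pi_5=\pi_6=0,\qquad \pi_1<1,\qquad \pi_3<\theta,\qquad \pi_4\le\pi_3+\tfrac56, \tag{12}$$
and that no upper bound is reached. Under these conditions all reduced costs on $\mathcal A_0$ are negative, so there are no backward pushes. The arcs $(2,1)$ and $(5,3)$ are always eligible. Arc $(1,3)$ is eligible exactly when $\theta-\pi_3\ge1-\pi_1$. Arc $(3,4)$ is eligible exactly when
$$g:=\pi_3+\tfrac13-\pi_4\ge0 .$$

A surplus $s$ thus moves as follows.

- Node 2 pushes it to node 1, and node 5 pushes it to node 3.
- Node 4 raises its price by $s$ and sends it to node 5.
- Node 3 pushes it to node 4 if $g\ge0$. Otherwise it raises its price by $s$ and sends it to node 2.
- Node 1 pushes it to node 3 if $(1,3)$ is eligible. Otherwise it raises its price by $s/2$ and sends $s/2$ to each of nodes 2 and 6.

The first iteration is a rise at node 1, so all these rises are at most $1/2<\epsilon/2$ and none is cut short. Node 6 keeps the negative surplus $\pi_1-1$. Hence there is just one positive surplus, and its value is $1-\pi_1$.

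We claim that when the surplus is first at node 1 with value $2^{-N}$, the price $\pi_3$ equals the sum of the terms $2^{-\nu_t}$ of $\theta$ with $\nu_t<N$. This is true for $N=0$. If it is true for $N$, then $(1,3)$ is eligible exactly when $N=\nu_t$ for some $t\ge1$. If there is no such $t$, the surplus is halved and the claim holds for $N+1$.

If $N=\nu_t$, the surplus enters node 3 and circulates until $g<0$, each circuit decreasing $g$ by $2^{-N}$. Then $\pi_3$ rises by $2^{-N}$ and the surplus returns to node 1. Now $\theta-\pi_3<2^{-N}$, so the surplus is halved, and again the claim holds for $N+1$.

Let $g_t$ be the value of $g$ after the $t$-th rise of $\pi_3$, with $g_0=1/3$. Then
$$K_t=\lfloor2^{\nu_t}g_{t-1}\rfloor+1,\qquad 2^{\nu_t}g_t=2^{\nu_t}g_{t-1}-\lfloor2^{\nu_t}g_{t-1}\rfloor .$$
By induction $2^{\nu_t}g_t\in\{1/3,2/3\}$, so $K_t>2^{m_t}/3$.

Throughout, $g\ge-1/2$ and $\pi_3$ is a truncation of $\theta$, so (12) holds. The flows on $\mathcal A_1$ equal $\pi_1$, $\pi_3$ or $\pi_4$. Also $x_{21}\le\pi_1+\pi_3$, $x_{13}\le\theta$ and $x_{53}\le x_{34}\le\pi_4+1/2$. All flows therefore stay below 3. ∎

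THEOREM 5.2. *For the network of Table 2, with $\epsilon=2$ and the zero starting point, the following hold under every selection rule.*

*(a) For every positive sequence $\eta_k\to0$ there is a $\theta\in(0,1)$ such that*
$$\limsup_{k\to\infty}\frac{kS^k}{\eta_k}=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\|x^k-x^*\|_\infty}{\eta_k}=\infty,$$
*where $x^*$ is the limit of the flows.*

*(b) For almost every $\theta\in(0,1)$ we have $(S^k)^{1/k}\to1$, so the convergence is not R-linear.*

*Proof.* (a) Choose integers $m_t\ge2$ successively, so large that
$$\eta_k\le\frac{2^{-\nu_{t-1}}}{6t}\qquad\text{for all }k\ge2^{m_t-1}.$$
They define a $\theta$ that is not dyadic. Let $k_t$ be the iteration that begins when $\lfloor K_t/2\rfloor$ of the $K_t$ circuits are complete. At least three iterations precede the first circuit, so $k_t\ge3K_t/2>2^{m_t-1}$. At least $K_t/2$ circuits remain, and $x_{45}$ is nondecreasing. Hence
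$$k_tS^{k_t}\ge\tfrac12\,2^{-\nu_{t-1}},\qquad x_{45}^*-x_{45}^{k_t}\ge\tfrac12K_t2^{-\nu_t}\ge\tfrac16\,2^{-\nu_{t-1}}.$$
Both quantities are at least $t\,\eta_{k_t}$.

(b) For uniformly distributed $\theta$, the $m_t$ are independent and $\Pr(m_t=j)=2^{-j}$. Thus $m_t$ has mean 2 and $2^{m_t}$ has infinite mean. If $\pi_3$ has risen exactly $t$ times before iteration $k$, then $k\ge\sum_{i\le t}2^{m_i}$ and $S^k\ge2^{-\nu_{t+1}}$. By the strong law of large numbers, almost surely
$$0\le\frac{\log_2(1/S^k)}{k}\le\frac{m_1+\dots+m_{t+1}}{2^{m_1}+\dots+2^{m_t}}\to0. \qquad ∎$$

Part (a) shows that $o(1/k)$ in Theorem 3.2 cannot be replaced by $O(\eta_k/k)$ for any sequence $\eta_k\to0$, even with a constant depending on the instance. It also shows that no instance-independent order of convergence for the flows can be added to Theorem 3.4 of (De Leone et al. 1999).

**6. A linearly convergent version of the algorithm.** In both examples some arc changes between eligible and ineligible infinitely often. Hysteresis is a standard way to stop such switching in control systems (Morse, Mayne & Goodwin 1992), and it suffices here.

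### Algorithm 2

Modify Algorithm 1 as follows.

**Marks.** An arc of $\mathcal A_0$ receives the mark $+$ when $r_{ij}\le-\epsilon/2$ and keeps it until $r_{ij}>-\epsilon/4$. It receives the mark $-$ when $r_{ij}\ge\epsilon/2$ and keeps it until $r_{ij}<\epsilon/4$. Marks are assigned at the start and updated after each operation.

**Pushes.** The reduced cost tests in Steps 2 and 3 are replaced by the presence of the marks $+$ and $-$, respectively. Each step takes the first eligible arc in a fixed list.

These changes preserve $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$. Every push has $|r_{ij}|\ge\epsilon/4$, and a rise that leaves $s_i>0$ still exceeds $\epsilon/2$. Hence Lemma 3.1 holds with the same proof. The next argument uses the order-preserving property of network relaxation, an idea found in (Bertsekas & El Baz 1987).

THEOREM 6.1. *Under Assumptions 1.1 and 2.1, for every partition with $d_{ij}>0$ on $\mathcal A_1$, **Algorithm 2** either terminates or generates pairs $(x^k,\pi^k)$ that converge R-linearly. The final or limiting flow is feasible, with $\epsilon$-CS on $\mathcal A_0$ and CS on $\mathcal A_1$.*

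*Proof.* Only the rate remains to be proved. Suppose the run is infinite. The reduced costs converge, and a reduced cost must change by more than $\epsilon/4$ between the placing and the removal of a mark. So the marks are eventually constant. By monotonicity, the set of active bounds on $\mathcal A_0$ is eventually constant as well.

Let $I$ be the set of nodes selected infinitely often. From some iteration on, only nodes of $I$ are selected, and each has one of two fixed types. Either node $i$ always pushes its whole surplus along one arc $e(i)$, or it always removes its surplus by a price rise. Define, respectively,
$$z_i:=|x^*_{e(i)}-x_{e(i)}|\qquad\text{or}\qquad z_i:=\pi_i^*-\pi_i .$$
The arcs $e(i)$ are distinct, since a mark determines which endpoint may push. The vectors $z^k\in\mathbf R^I$ are strictly positive and decrease to zero.

On $\mathcal A_1$ the flow is a nondecreasing piecewise linear function of the price difference. For large $k$ we therefore have
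$$x_{ij}^*-x_{ij}^k=\varphi_{ij}\big((\pi_i^*-\pi_i^k)-(\pi_j^*-\pi_j^k)\big),$$
where $\varphi_{ij}$ is nondecreasing, vanishes at zero, and is linear on each half-line. Renumber the iterations so that all the above holds from $k=0$. Since $x^*$ is feasible,
$$s_i=\sum_{j:(i,j)\in\mathcal A}(x_{ij}^*-x_{ij})-\sum_{j:(j,i)\in\mathcal A}(x_{ji}^*-x_{ji}).$$
Here an arc $e(j)$ contributes $z_j$ at node $j$ and $-z_j$ at its other endpoint, and the other arcs of $\mathcal A_0$ contribute nothing. Substituting the $\varphi_{ij}$ gives $s_i=h_i(z)$ for $i\in I$. The function $h_i$ is continuous and positively homogeneous on $\mathbf R^I$, nondecreasing in $z_i$, and nonincreasing in the other coordinates $z_{-i}$.

For $z\ge0$ define
$$T_i(z):=\max\{\tau\in[0,z_i]:\ h_i(\tau,z_{-i})\le0\}.$$
The set contains 0, because $h_i(0,z_{-i})\le h_i(0)=0$. The map $T$ is order-preserving and positively homogeneous, and $T(z)\le z$. An iteration at $i$ replaces $z_i$ by $T_i(z)$, while $T_i(z)=z_i$ if $s_i\le0$. It follows that
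$$T(z^k)\le z^{k+1},\qquad z^{k+B}\le T(z^k). \tag{13}$$
For the second inequality, a node with $s_i^k>0$ is selected at some $k'\in[k,k+B-1]$, and then $z_i^{k+B}\le T_i(z^{k'})\le T_i(z^k)$.

Since $z^0>0$ and $z^k\to0$, there is a $q$ with $z^q\le z^0/2$. The first inequality in (13) gives $T^q(z^0)\le z^0/2$. The second, together with homogeneity, gives
$$z^{Bqt}\le T^{qt}(z^0)\le2^{-t}z^0,\qquad t=1,2,\dots .$$
The errors in $x^k$ and $\pi^k$ are bounded by a constant times $\|z^k\|$. ∎

**7. Conclusions.** For fixed $\epsilon$ and cyclic or queue selection, the worst-case rate of the surplus in the partitioned algorithm on linear-quadratic networks is exactly $o(1/k)$, and no other selection rule does better. A path with identical quadratic costs comes within logarithmic factors of this bound. Hysteresis in the push test restores an R-linear rate, with constants that may depend on the run.

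These are asymptotic results in exact arithmetic. They do not give lower bounds for scaling schemes that reduce $\epsilon$ together with the surplus. The parameter $\theta$ in Theorem 5.2 is real, and we do not know whether a single network with rational data can force sublinear convergence under every selection rule.
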